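# Pontryagin Type Conditions with Joint Transversality for Free Time Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the Pontryagin type conditions of Rowland and Vinter for state constrained problems with free endtimes. The velocity sets are compact, measurable in time and Lipschitz in the state, with integrable bounds, and need not be convex. The separate conditions on the Hamiltonian at the two endtimes are replaced by stationarity of a single function of the endpoints. For data bounded near the endtimes, this is strictly stronger than the conditions expressed through essential values or through sub- and super-essential values. The set of multiplier directions for a nonsmooth state constraint is also reduced. A constraint merely continuous in time may be active at a free endtime, provided it is incorporated in the endpoint set. For bounded, state independent dynamics without state constraints, the conditions characterize the limits of local minimizers under small Lipschitz perturbations of the endpoint data.

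## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}
&\text{Minimize } g(a,x(a),b,x(b))\\
&\text{over intervals } [a,b] \text{ and arcs } x\in AC([a,b];\mathbb R^n)\text{ such that}\\
&\quad \dot x(t)\in F(t,x(t))\quad\text{a.e. on }[a,b],\\
&\quad (a,x(a),b,x(b))\in S,\\
&\quad h(t,x(t))\le 0\quad\text{for all } t\in[a,b]\cap J .
\end{aligned}\tag{P}
$$

Arcs are extended to $\mathbb R$ by constants. Points of $\mathbb R^{1+n+1+n}$ are written $e=(a,\xi,b,\zeta)$, and $B$ is the closed unit ball.

Fix a feasible arc $z$ on $[\alpha,\beta]$, with $\alpha<\beta$, and put $\bar e=(\alpha,z(\alpha),\beta,z(\beta))$. We call $z$ a *local minimizer* if, for some $w>0$, it minimizes the cost among the feasible arcs with

$$|a-\alpha|+|b-\beta|+|x(a)-z(\alpha)|+\|\dot x-\dot z\|_{L^1(\mathbb R)}<w .$$

Local minimizers in the uniform sense have this property. Let

$$\Omega=\{(t,x):\alpha-w<t<\beta+w,\ |x-z(t)|<w\}.$$

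The standing hypotheses are as follows.

**(H1)** *On $\Omega$, $F$ has nonempty compact values and is measurable in $t$. There is an integrable function $\omega\ge1$ such that*
$$F(t,x)\subset\omega(t)B,\qquad F(t,y)\subset F(t,x)+\omega(t)|y-x|B .$$

**(H2)** *The function $h:\Omega\to\mathbb R$ is upper semicontinuous, and Lipschitz in $x$ with a constant rank $K$. The set $J$ is closed.*

**(H3)** *The function $g$ is Lipschitz near $\bar e$, and $S$ is closed.*

The Hamiltonian is $H(t,x,p)=\max\{\langle p,v\rangle:v\in F(t,x)\}$.

Necessary conditions whose adjoint inclusion is built from a Lipschitz selection of $F$ go back to Kaskosz and Lojasiewicz [8]; see also [9]. Clarke, Loewen and Vinter [6] treated free endtimes under measurable time dependence by means of the essential values of $H$. Rowland and Vinter [12] combined the two ideas. Their theorem assumes that $F$ is convex valued, that $\omega$ is essentially bounded near $\alpha$ and $\beta$, that $h$ is continuous, and that the state constraint is inactive at each free endtime.

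Active constraints at free endtimes were later admitted by Rowland and Vinter [13], Vinter and Zheng [16], and Fusco and Motta [7], for $h$ Lipschitz in $(t,x)$ near the endpoints. Another approach requires the endpoint set to be *compatible* with the state constraint. Arutyunov [1] uses it for control systems that are smooth in the state, and Arutyunov and Aseev [2] use it for inclusions that are Lipschitz in time. We borrow this notion. The paper [2] also gives a jump condition for the Hamiltonian which excludes degenerate multipliers. For nondegeneracy on a fixed interval under weaker time regularity, see [10, 11].

For general closed $S$, the sharpest published endtime conditions known to us are those of Bettiol and Vinter [4, Chap. 9], recently extended to sweeping processes in [3]. They replace essential values by sub- and super-essential values, which are the limiting subgradients and supergradients of the time integral of $H$.

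In these free time results for measurable data, the Hamiltonian at $\alpha$, the Hamiltonian at $\beta$ and the endpoint data contribute separate sets to the transversality condition. Any cancellation among them is lost. Theorem 2.1 below keeps them together in one function, and asserts that this function is stationary on the endpoint set. It also restricts the direction of the state constraint multiplier, in a way that appears to be new even on a fixed interval. The theorem contains that of [12] and dispenses with the four assumptions listed above. At a free endtime it requires instead a compatible endpoint set, which can always be arranged when $h$ is continuous.

Two complements follow. Theorem 2.2 extends the endpoint jump condition of [2] to measurable data, when $\omega$ is bounded and $h$ is $C^1$ near the endpoints. Theorem 2.3 is a converse to Theorem 2.1 for bounded, state independent dynamics without state constraints.

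The proof follows the familiar scheme of detaching the arc from its endpoint constraint and applying Ekeland's principle [5, 14]. We use a smooth penalty that ignores small violations of the state constraint, so that the endtimes can be moved without differentiating $h$ in time. In the interior of the interval we replace $h$ by a sup-convolution in time, taken in a frame moving with $z$.

We write $\partial$ for Clarke's generalized gradient, $\partial^L$ for the limiting subdifferential, $N_C$ for the limiting normal cone, and $\iota_C$ for the indicator function of $C$; see [5, 14]. For a bounded measurable scalar function $f$, the set $\operatorname{co\,ess}_{t\to\tau}f(t)$ is the closed interval between its essential lower and upper limits at $\tau$. The usual set of state constraint multiplier directions is

$$\partial_x^+h(t,x)=\operatorname{co}\{\lim\nabla_xh(t_j,x_j):(t_j,x_j)\to(t,x),\ h(t_j,x_j)>0\}.$$

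It is unchanged if the gradients are replaced by generalized gradients, and it is empty where $h<0$.

## 2. Pontryagin Type Conditions

**Definition 2.1.** A *Carathéodory selection* of $F$ is a map $\phi:\Omega\to\mathbb R^n$ with $\phi(t,x)\in F(t,x)$, which is measurable in $t$ and Lipschitz in $x$ with integrable rank. Enlarging $\omega$, we take this rank to be $\omega(t)$.

A selection with $\dot z=\phi(t,z)$ exists when $F$ is convex valued [8]. For a Lipschitz control system, the optimal control supplies one.

**Definition 2.2.** Let $\Sigma$ be a closed subset of $S$ containing $\bar e$. The right end is *fixed* if $b=\beta$ for all $e\in\Sigma$ near $\bar e$. It is *compatible* if $h(b,\zeta)\le0$ for all $e\in\Sigma$ near $\bar e$ with $b\in J$. The same terms apply to the left end. We call $\Sigma$ *admissible* if each end is fixed or compatible.

Under the hypotheses of [12], $S$ itself is admissible. For any continuous $h$, an admissible set is given near $\bar e$ by

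$$S_h=\{e\in S:\ h(a,\xi)\le0\text{ if }\alpha\in J,\quad h(b,\zeta)\le0\text{ if }\beta\in J\}.$$

When $J=\mathbb R$, passing from $S$ to $S_h$ removes no feasible arc.

We measure time by $\theta(t)=\int_\alpha^t\omega(s)\,ds$, and set

$$d(e,e')=|\theta(a)-\theta(a')|+|\xi-\xi'|+|\theta(b)-\theta(b')|+|\zeta-\zeta'| .$$

**Definition 2.3.** A continuous function $L$ is *stationary at $\bar e$ on $\Sigma$* if there are $e_j\to\bar e$ in $\Sigma$ and positive $\varepsilon_j\to0$ such that $e_j$ is a local minimizer of $L+\varepsilon_jd(\cdot,e_j)$ on $\Sigma$.

If $\omega$ is essentially bounded near $\alpha$ and $\beta$, then $d$ is equivalent to the Euclidean distance near $\bar e$. In that case, by the sum rule and the definition of $\partial^L$, stationarity means

$$0\in\partial^L(L+\iota_\Sigma)(\bar e).$$

It remains to define the multiplier directions. Put $J_0=J\cap[\alpha,\beta]$ and $\hat h(s,y)=h(s,z(s)+y)$. Call $(\tau,\gamma)$ a *supergradient* of $\hat h$ at $(s,y)$, where $s\in J_0$, if

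$$\hat h(s',y')\le\hat h(s,y)+\tau(s'-s)+\langle\gamma,y'-y\rangle+o(|s'-s|+|y'-y|)\qquad(s'\in J_0).$$

For $t\in J\cap(\alpha,\beta)$, let $\Gamma(t)$ be the convex hull of all limits $\lim\gamma_j$, where

$$(\tau_j,\gamma_j)\text{ is a supergradient of }\hat h\text{ at }(s_j,y_j),\qquad \hat h(s_j,y_j)>0,\qquad (s_j,y_j,\tau_j)\to(t,0,0).$$

Put $\Gamma(t)=\partial_x^+h(t,z(t))$ for $t\in J\cap\{\alpha,\beta\}$, and $\Gamma(t)=\emptyset$ for $t\notin J$. Each $\Gamma(t)$ is compact and convex. Since $\gamma_j\in\partial_xh(s_j,z(s_j)+y_j)$, we have

$$\Gamma(t)\subset\partial_x^+h(t,z(t)).$$

The requirement $\tau_j\to0$ can make this inclusion strict.

**Theorem 2.1.** *Let $z$ be a local minimizer for* (P), *and assume* (H1)–(H3). *Let $\Sigma$ be admissible, and let $\phi$ be a Carathéodory selection with $\dot z=\phi(t,z)$ a.e. on $[\alpha,\beta]$. Then there are $\lambda\ge0$, an absolutely continuous arc $p$, a nonnegative Borel measure $\mu$ and a Borel function $\gamma$ on $[\alpha,\beta]$, with $\lambda+\|p\|_\infty+\mu([\alpha,\beta])=1$, for which the following hold. Writing*

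$$q(t)=p(t)+\int_{[\alpha,t)}\gamma\,d\mu\quad(t<\beta),\qquad q(\beta)=p(\beta)+\int_{[\alpha,\beta]}\gamma\,d\mu,$$

*we have*

$$-\dot p(t)\in\partial_x\langle q(t),\phi(t,z(t))\rangle\quad\text{a.e.},\tag{2.1}$$

$$\langle q(t),\dot z(t)\rangle=H(t,z(t),q(t))\quad\text{a.e.},\tag{2.2}$$

$$\gamma(t)\in\Gamma(t)\quad\mu\text{-a.e.},\tag{2.3}$$

*and the function*

$$
\begin{aligned}
L(e)={}&\lambda g(e)-\langle p(\alpha),\xi\rangle+\langle q(\beta),\zeta\rangle\\
&+\int_\alpha^aH(t,z(\alpha),p(\alpha))\,dt-\int_\beta^bH(t,z(\beta),q(\beta))\,dt
\end{aligned}\tag{2.4}
$$

*is stationary at $\bar e$ on $\Sigma$.*

*If no selection is given, the same assertion holds with* (2.1) *replaced by the Euler–Lagrange inclusion*

$$\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(z(t),\dot z(t))\}\quad\text{a.e.}\tag{2.5}$$

To compare this with earlier results, suppose that $\omega$ is essentially bounded near the endtimes. Denote the two integrals in (2.4) by $\Psi_0(a)$ and $\Psi_1(b)$. The sum rule yields

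$$
\begin{gathered}
\kappa_0\in\partial^L\Psi_0(\alpha),\qquad \kappa_1\in-\partial^L(-\Psi_1)(\beta),\\
(-\kappa_0,\,p(\alpha),\,\kappa_1,\,-q(\beta))\in\lambda\,\partial^Lg(\bar e)+N_\Sigma(\bar e).
\end{gathered}\tag{2.6}
$$

This is the transversality condition of [4]. It implies that $\kappa_0$ and $\kappa_1$ lie in the convex hulls of the essential values of the respective integrands.

Taking $\Sigma=S$, we recover [12, Theorem 2.1]. We read the adjoint inclusion of that theorem as (2.1), the form announced in its introduction and derived in its proof. The omission there of the atom at $\beta$ from the terminal Hamiltonian is immaterial. Under its hypotheses such an atom occurs only when $\beta$ is fixed, and then $N_S$ places no restriction on $\kappa_1$.

If also $h$ is Lipschitz in $(t,x)$ near the endpoints, take $\Sigma=S_h$, apply the Lagrange multiplier rule at the points $e_j$ of Definition 2.3, and pass to the limit. This gives transversality conditions of the kind in [7, 16], with additional multiples of $\partial h$ at the endpoints. Theorem 2.1 does not need this regularity. For example, if $S$ prescribes $x(b)=0$ and $h(t,x)=\langle c(t),x\rangle$, the right end is compatible for every continuous $c$.

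In the next statement, $q(\tau\pm)$ are one-sided limits, with the conventions $q(\alpha-)=p(\alpha)$ and $q(\beta+)=q(\beta)$. The derivatives $h_t,h_x$ are evaluated at the endpoint in question.

**Theorem 2.2.** *In the setting of Theorem 2.1, suppose that both ends are compatible. For $\tau=\alpha,\beta$, suppose that $\tau\in\operatorname{int}J$, that $\omega$ is essentially bounded near $\tau$, and that $h$ is $C^1$ near $(\tau,z(\tau))$. Then the multipliers can be chosen to satisfy also*

$$0\in\operatorname*{co\,ess}_{t\to\tau}\big[H(t,z(\tau),q(\tau+))-H(t,z(\tau),q(\tau-))+\mu(\{\tau\})h_t\big],\qquad\tau=\alpha,\beta.\tag{2.7}$$

*Suppose further that*

$$\operatorname*{ess\,liminf}_{t\to\alpha}H(t,z(\alpha),-h_x)>h_t,\qquad \operatorname*{ess\,liminf}_{t\to\beta}H(t,z(\beta),h_x)>-h_t,\tag{2.8}$$

*each inequality being required only if the constraint is active at that end. Then these multipliers satisfy*

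$$\lambda+\mu((\alpha,\beta))+\sup_{\alpha<t<\beta}|q(t)|>0 .$$

For the converse, consider Lipschitz maps $\psi=(\psi_0,\psi_1):\mathbb R^{2n+2}\to\mathbb R\times\mathbb R^n$, with norm $\|\psi\|=|\psi(\bar e)|+\operatorname{Lip}\psi$. Let $(\mathrm P_\psi)$ be the problem of minimizing $g(e)+\psi_0(e)$ over points $e\in S$ and $F$-trajectories $x$ on $[a,b]$ with

$$x(a)=\xi,\qquad x(b)=\zeta+\psi_1(e).$$

**Theorem 2.3.** *Assume* (H1) *and* (H3), *with $F$ independent of $x$, $\omega$ bounded and $J=\emptyset$. For a feasible arc $z$, the following are equivalent.*

(a) *There are $\lambda\ge0$ and a constant costate $p=q$, not both zero, such that* (2.2) *holds and $L$ is stationary at $\bar e$ on $S$.*

(b) *There are $\psi^j$ with $\|\psi^j\|\to0$, and local minimizers $(e_j,z_j)$ of $(\mathrm P_{\psi^j})$, such that $e_j\to\bar e$ and $z_j\to z$ uniformly.*

In this class of problems, therefore, no necessary condition that is preserved under such limits can reject more arcs than Theorem 2.1.

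The first two examples below show that both refinements are strict. In them, $f$ is the characteristic function of a measurable set of period $1$ such that the set and its complement meet every interval in positive measure.

**Example 1 (linked endtimes).** Take $n=1$, $J=\emptyset$, and

$$F(t,x)=\{f(t)\},\qquad g=\zeta+a/2,\qquad S=\{e:b=a+1,\ \xi=0\}.$$

The cost equals $\int_0^1f+a/2$, so there is no local minimizer. For $0<c<1$, the function $\int_0^t f-ct$ is nowhere monotone, and so has local maxima and minima in every interval. The sub- and super-essential values of $f$ thus fill $[0,1]$ at every point. Hence every feasible arc satisfies (2.1), (2.2) and (2.6), with $\lambda=1$, $p=-1$, $\kappa_0=-3/4$ and $\kappa_1=-1/4$.

On $S$, however, the integrals in (2.4) cancel, leaving $L=(\lambda+p)\zeta+\lambda a/2$. Stationarity forces $\lambda=p=0$, so Theorem 2.1 rejects every arc.

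**Example 2 (a corner of the constraint).** Take $n=2$, $J=\mathbb R$, the fixed interval $[-1,1]$ and free end states. With superscripts denoting coordinates, let

$$F(t,x)=\{(1+f(t),0)\},\qquad h=x^{(2)}-|x^{(1)}|,\qquad g=\tfrac12\xi^{(1)}-\xi^{(2)} .$$

The trajectory $z$ with $z(0)=0$ is feasible, and translating it by $(-\delta,0)$ with $\delta>0$ preserves feasibility and lowers the cost. Yet $z$ satisfies the conditions with $\partial_x^+h$ in place of $\Gamma$: take $\lambda=1$, $p=(\frac12,-1)$, $\mu$ the unit mass at $0$, and $\gamma(0)=(-\frac12,1)$.

Now $\hat h$ is constant along the curves $s\mapsto(s,x-z(s))$, and $\dot z^{(1)}\ge1$. Testing a supergradient along such a curve in both directions gives $|\gamma^{(1)}|\le|\tau|$. So $\Gamma(0)=\{(0,1)\}$, and $\Gamma$ is empty elsewhere. Stationarity requires $p=\lambda(\frac12,-1)$ and $q(1)=0$. Together with (2.3), these force all the multipliers to vanish, and $z$ is rejected.

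**Example 3 (admissibility cannot be omitted).** Take $n=1$, $F=\{0\}$, $J=\mathbb R$, $h=t+x$, $g=-b-\zeta$ and $S=\{e:a=-1\}$. The arc $z=0$ on $[-1,0]$ is optimal. Stationarity on $S$ would give $p=0$ and $q(0)=\lambda=0$, hence also $\mu=0$. On $S_h$ the conditions hold with $\lambda=1$, $p=0$ and $\mu=0$.

**Example 4 (the metric $d$ is needed).** Take $n=1$, $F(t,x)=\{|t|^{-1/2}\}$ for $t\ne0$, $J=\emptyset$, $g=b+\zeta^2$ and $S=\{e:a=-1,\ \xi=-2\}$. The cost equals $b+4|b|$, so $\beta=0$ is optimal. Transversality in $\zeta$ gives $p=0$, whence $\lambda=1$ and $L=b+\zeta^2$. This function is stationary for $d$, because $|b|=o(|\theta(b)-\theta(0)|)$. It is not stationary for the Euclidean distance, and (2.6) fails.

## 3. Proof of Theorem 2.1

We use the following special case of the fixed time conditions of Vinter and Zheng [15]; see [14, Theorem 10.3.1].

**Theorem 3.1.** *Let $X^*$ minimize $\ell(X(a),X(b))$ among the uniformly nearby arcs on a fixed interval $[a,b]$ that satisfy $\dot X\in G(t,X)$ a.e. and $\chi(t,X(t))\le0$ for all $t$. Assume that $\ell$ is locally Lipschitz and that, in a tube about $X^*$:*

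- *$G$ has nonempty compact values, is measurable in $t$, and is Lipschitz in $X$ with integrable rank;*
- *$\chi$ is upper semicontinuous, and Lipschitz in $X$ uniformly in $t$.*

*Then there are $\lambda_0\ge0$, an arc $P$ and a measure $\mu\ge0$, not all zero, and a Borel function $\tilde\gamma$ with $\tilde\gamma(t)\in\partial_X^+\chi(t,X^*(t))$ $\mu$-a.e., such that*

$$\dot P\in\operatorname{co}\{\eta:(\eta,Q)\in N_{\operatorname{Gr}G(t,\cdot)}(X^*,\dot X^*)\},\qquad \langle Q,\dot X^*\rangle=\max_{v\in G(t,X^*)}\langle Q,v\rangle\quad\text{a.e.},$$

$$(P(a),-Q(b))\in\lambda_0\,\partial^L\ell(X^*(a),X^*(b)).$$

*Here $Q$ is formed from $P,\tilde\gamma,\mu$ as $q$ is formed in Theorem 2.1.*

We first construct the penalty. Put $N=K+1$ and write $c^+=\max\{c,0\}$. For $(r,c,m)\in\mathbb R^{2n}\times\mathbb R\times\mathbb R$, let $\Theta(r,c,m)$ be the least $\sigma\ge0$ such that

$$|r|^2+(c^+)^2+\big((m-N\sigma)^+\big)^2\le\sigma^2 .\tag{3.1}$$

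**Lemma 3.2.**

(i) *$\Theta$ is continuous and nondecreasing in $m$. It satisfies $\Theta\ge|r|$ and $\Theta(0,c,0)=c^+$, and it vanishes only if $r=0$, $c\le0$ and $m\le0$.*

(ii) *If $m'\le\max\{m,N\Theta(r,c,m)\}$, then $\Theta(r,c,m')\le\Theta(r,c,m)$.*

(iii) *On the set where it is positive, $\Theta$ is $C^1$, with $\Theta_c\ge0$ and $(N+1)^{-1}\le|\nabla\Theta|\le1$. There, $\Theta_m>0$ implies $m>N\Theta$.*

*Proof.* The function $\Theta$ is the Minkowski gauge of the closed convex neighborhood of $0$ defined by (3.1) with $\sigma=1$. It is therefore continuous. The rest of (i), and (ii), can be read from (3.1).

Where $\Theta>0$, equality holds in (3.1) for $\sigma=\Theta$. With $s=(m-N\Theta)^+$, the implicit function theorem gives

$$\nabla\Theta=\frac{(r,c^+,s)}{\Theta+Ns}.$$

Since $|(r,c^+,s)|=\Theta$, this proves (iii). ∎

Next we modify the state constraint. For $|y|<w$ put

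$$k(t,y)=\max_{s\in J_0}\{\hat h(s,y)-(s-t)^2\},$$

with $k=-\infty$ if $J_0$ is empty. The function $k^+$ is continuous and $K$-Lipschitz in $y$. Moreover $k(t,0)\le0$, and $k(t,y)\ge\hat h(t,y)$ for $t\in J_0$.

Let $\varepsilon_i=2^{-i}$, where $i$ is always taken sufficiently large. Put $I_i=[\alpha+3\varepsilon_i,\beta-3\varepsilon_i]$ and

$$h_i(t,x)=\begin{cases}k(t,x-z(t))^+,&t\in I_i,\\ h(t,x)^+,&t\in J\setminus I_i,\\ 0,&\text{otherwise.}\end{cases}$$

This is the maximum of $1_Jh^+$ and $1_{I_i}k^+$, so it is upper semicontinuous and $K$-Lipschitz in $x$. It majorizes $h$ for $t\in J$, and $h_i(t,z(t))=0$ on $[\alpha,\beta]$.

**Lemma 3.3.** *Suppose that $t\in[\alpha,\beta]$, $(t_i,x_i)\to(t,z(t))$, $\gamma_i\in\partial_x^+h_i(t_i,x_i)$ and $\gamma_i\to\gamma$. Then $\gamma\in\Gamma(t)$.*

*Proof.* By Carathéodory's theorem, extraction of subsequences and the convexity of $\Gamma(t)$, we may assume that $h_i(t_i,x_i)>0$ and $\gamma_i=\nabla_xh_i(t_i,x_i)$. Along a further subsequence, one of two cases occurs.

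*Case 1: $t_i\in I_i$.* Put $y_i=x_i-z(t_i)$, and let $s_i\in J_0$ attain the maximum defining $k(t_i,y_i)>0$. Then

$$(s_i-t_i)^2<\hat h(s_i,y_i)\le K|y_i|\to0 .$$

In particular $s_i\to t$ and $t\in J$. For $s\in J_0$ we have $\hat h(s,y)\le k(t_i,y)+(s-t_i)^2$, with equality at $(s_i,y_i)$. Hence $(2(s_i-t_i),\gamma_i)$ is a supergradient of $\hat h$ at that point. Its first component tends to $0$, so $\gamma\in\Gamma(t)$ if $t\in(\alpha,\beta)$. Also $\gamma\in\partial_x^+h(t,z(t))$, which settles the case of an endtime.

*Case 2: $t_i\notin I_i$.* Then $t_i\in J$, $h(t_i,x_i)>0$ and $\gamma_i=\nabla_xh(t_i,x_i)$. Thus $t\in J\cap\{\alpha,\beta\}$ and $\gamma\in\partial_x^+h(t,z(t))=\Gamma(t)$. ∎

### The auxiliary problems

We treat the assertion involving $\phi$, and give the changes for (2.5) at the end. Let

$$E(t,x)=\{(\phi(t,x),0)\}\cup\big(F(t,x)\times\{1\}\big).$$

A *process* $\pi=(e,x,u)$ consists of a point $e=(a,\xi,b,\zeta)\in\Sigma$, an arc $x$ on $[a,b]$ and a measurable function $u$, with $(\dot x,u)\in E(t,x)$ a.e. on $[a,b]$. The end states of $x$ need not equal $\xi$ and $\zeta$. Extend $\dot x$ and $u$ by zero, and set

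$$\Delta(\pi,\pi')=d(e,e')+|x(a)-x'(a')|+\|\dot x-\dot x'\|_{L^1}+\|u-u'\|_{L^1}.$$

Note that $\|x-x'\|_\infty\le\Delta(\pi,\pi')$.

Let $\mathcal M_i$ be the set of processes within distance $2\varepsilon_i$ of $\bar\pi=(\bar e,z,0)$. This space is complete. Indeed, along a Cauchy sequence the points $e$ converge in $\Sigma$, the arcs converge uniformly, and a subsequence of $(\dot x,u)$ converges a.e. The limit is a process because $E(t,\cdot)$ has closed graph.

For $\pi\in\mathcal M_i$ put

$$r(\pi)=(x(a)-\xi,\ x(b)-\zeta),\qquad c(\pi)=g(e)-g(\bar e)+\varepsilon_i^2,\qquad m(\pi)=\max_{t\in[a,b]}h_i(t,x(t)),$$

and $V(\pi)=\Theta(r(\pi),c(\pi),m(\pi))$. Since $a,b\notin I_i$, at a compatible right end we have

$$h_i(b,x(b))\le K|x(b)-\zeta|\le K|r(\pi)|,\tag{3.2}$$

and similarly at a compatible left end.

The function $V$ is lower semicontinuous, although $m$ need not be. To see this, let $m^\circ(\pi)$ be the supremum of $h_i(t,x(t))$ over $(a,b)$ together with any fixed endtimes. Each such $t$ belongs to the intervals of all nearby processes, and $h_i(t,\cdot)$ is continuous. Hence $m^\circ$ is lower semicontinuous. By (3.2) and Lemma 3.2(i), (ii), we have $V=\Theta(r,c,m^\circ)$. As $r$ and $c$ are continuous, the claim follows.

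Now $V(\bar\pi)=\varepsilon_i^2$. Also $V>0$ on $\mathcal M_i$, since a zero of $V$ would give a feasible arc near $z$ with lower cost. Ekeland's principle yields $\pi_i=(e_i,x_i,u_i)$ with

$$\Delta(\pi_i,\bar\pi)\le\varepsilon_i,\qquad V(\pi_i)\le V(\pi)+\varepsilon_i\Delta(\pi,\pi_i)\quad\text{for all }\pi\in\mathcal M_i.\tag{3.3}$$

Write $e_i=(a_i,\xi_i,b_i,\zeta_i)$, and let $r_i,c_i,m_i,V_i$ be the values of $r,c,m,V$ at $\pi_i$. Since $V_i>0$, we may set

$$\nabla\Theta(r_i,c_i,m_i)=(A_i,\,-D_i,\,\lambda_i,\,\nu_i)\in\mathbb R^n\times\mathbb R^n\times[0,1]\times[0,1].$$

### Variation of the arc

Keep $e=e_i$ fixed. On $[a_i,b_i]$ introduce the state $X=(x,\rho,m)\in\mathbb R^{n+2}$ and the data

$$G(t,X)=\{(v,\ |v-\dot x_i(t)|+|u-u_i(t)|,\ 0):(v,u)\in E(t,x)\},\qquad \chi(t,X)=h_i(t,x)-m,$$

$$\ell=\Theta\big(x(a_i)-\xi_i,\ x(b_i)-\zeta_i,\ c_i,\ m(b_i)\big)+\varepsilon_i\big(|x(a_i)-x_i(a_i)|+\rho(b_i)-\rho(a_i)\big).$$

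A feasible arc $X$ determines a process $\pi$ with $m(\pi)\le m(b_i)$, and the factor multiplying $\varepsilon_i$ is $\Delta(\pi,\pi_i)$. By (3.3) and the monotonicity of $\Theta$, the arc $X^*=(x_i,0,m_i)$ is a minimizer among uniformly nearby arcs. We apply Theorem 3.1 to it.

The multifunction $G$ has Lipschitz rank $2\omega$ and does not depend on $\rho$ or $m$. Hence $|\dot P|\le2\omega|Q|$, and the last two components of $P$ are constant. By transversality they equal $-\lambda_0\varepsilon_i$ and $0$. The last component of $\tilde\gamma$ is $-1$, so transversality at $b_i$ shows that the measure has total mass $\lambda_0\nu_i$. If $\lambda_0=0$, then the measure and $P(a_i)$ vanish, and Gronwall's lemma gives $P=0$. We may therefore take $\lambda_0=1$.

Let $\mu_i$ be the measure, and let $p_i,q_i,\gamma_i$ be the $x$-components of $P,Q,\tilde\gamma$. Then

$$|p_i(a_i)-A_i|\le\varepsilon_i,\qquad q_i(b_i)=D_i,\qquad\mu_i([a_i,b_i])=\nu_i.\tag{3.4}$$

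Since $m_i\ge0$,

$$\gamma_i(t)\in\partial_x^+h_i(t,x_i(t))\quad\text{and}\quad h_i(t,x_i(t))=m_i\qquad\mu_i\text{-a.e.}\tag{3.5}$$

Gronwall's lemma gives a constant $C$, independent of $i$, with $|p_i|,|q_i|\le C$ and $|\dot p_i|\le C\omega$. The maximum condition gives

$$0\le H(t,x_i(t),q_i(t))-\langle q_i(t),\dot x_i(t)\rangle\le3\varepsilon_i\omega(t)\quad\text{a.e.}\tag{3.6}$$

Consider a time at which $u_i(t)=0$. Elements of $G$ arising from $u=1$ have second component at least $1$. Near $(X^*(t),\dot X^*(t))$, the graph of $G(t,\cdot)$ is thus the graph of the Lipschitz map

$$\Phi(X)=\big(\phi(t,x),\ |\phi(t,x)-\dot x_i(t)|,\ 0\big).$$

For such a map, $(\eta,Q)\in N_{\operatorname{Gr}\Phi}$ implies $-\eta\in\partial\langle Q,\Phi\rangle$. Consequently

$$-\dot p_i(t)\in\partial_x\langle q_i(t),\phi(t,x_i(t))\rangle+\varepsilon_i\omega(t)B\quad\text{for a.e. }t\in[a_i,b_i]\text{ with }u_i(t)=0.\tag{3.7}$$

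### Variation of the endpoints

Here $i$ is fixed. We describe the construction at a compatible right end. It is the same, with time reversed, at a compatible left end, and nothing is needed at a fixed end.

To continue $x_i$ beyond $b_i$, choose a measurable $v(t)\in F(t,x_i(b_i))$ maximizing $\langle q_i(b_i),\cdot\rangle$, and put $y(t)=x_i(b_i)+\int_{b_i}^tv$. The distance from $\dot y(t)$ to $F(t,y(t))$ is at most $\omega(t)(\theta(t)-\theta(b_i))$. Filippov's existence theorem [14, Chap. 2] therefore continues $x_i$ as an $F$-trajectory for a short time, with

$$|x_i(t)-y(t)|=O\big((\theta(t)-\theta(b_i))^2\big).\tag{3.8}$$

On the added interval we use the value $u=1$.

By (3.2), the inequality $|r_i|\le V_i$ and upper semicontinuity,

$$h_i(t,x_i(t))<(K+\tfrac12)V_i\quad\text{for all }t\text{ near }b_i.\tag{3.9}$$

If $\mu_i\ne0$, then $m_i>NV_i$ by (3.4) and Lemma 3.2(iii). So (3.5) and (3.9) show that $\mu_i$ has no mass near $b_i$. In particular, $q_i(t)\to q_i(b_i)$ as $t\uparrow b_i$.

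Using this and (3.6) for $b<b_i$, and (3.8) for $b>b_i$, we obtain

$$\Big|\langle q_i(b_i),x_i(b)-x_i(b_i)\rangle-\int_{b_i}^bH(t,x_i(b_i),q_i(b_i))\,dt\Big|\le4\varepsilon_i|\theta(b)-\theta(b_i)|\tag{3.10}$$

for all $b$ near $b_i$. The corresponding estimate at $a_i$ has $p_i(a_i)$ in place of $q_i(b_i)$.

For $e\in\Sigma$ near $e_i$, let $\pi_e$ be the process formed from $e$ and the restriction to $[a,b]$ of the continued pair $(x_i,u_i)$. Then $\Delta(\pi_e,\pi_i)\le4d(e,e_i)$, so $\pi_e\in\mathcal M_i$. As $e\to e_i$,

$$N\Theta(r(\pi_e),c(\pi_e),m_i)\to(K+1)V_i .$$

Hence (3.9) and Lemma 3.2(ii) give, for $e$ near $e_i$,

$$V(\pi_e)\le\Theta(r(\pi_e),c(\pi_e),m_i).$$

The increments of $r$ and $c$ are $O(d(e,e_i))$. By (3.3) and the differentiability of $\Theta$,

$$
\begin{aligned}
0\le{}&\langle A_i,\ x_i(a)-x_i(a_i)-(\xi-\xi_i)\rangle-\langle D_i,\ x_i(b)-x_i(b_i)-(\zeta-\zeta_i)\rangle\\
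&+\lambda_i\big(g(e)-g(e_i)\big)+5\varepsilon_id(e,e_i)
\end{aligned}
$$

for $e\in\Sigma$ near $e_i$. Define

$$
\begin{aligned}
L_i(e)={}&\lambda_ig(e)-\langle p_i(a_i),\xi\rangle+\langle q_i(b_i),\zeta\rangle\\
&+\int_\alpha^aH(t,x_i(a_i),p_i(a_i))\,dt-\int_\beta^bH(t,x_i(b_i),q_i(b_i))\,dt .
\end{aligned}
$$

Substituting (3.4), (3.10) and its counterpart at $a_i$, we conclude that

$$L_i(e)+10\,\varepsilon_i\,d(e,e_i)\ge L_i(e_i)\quad\text{for all }e\in\Sigma\text{ near }e_i.\tag{3.11}$$

### Convergence

We now discard the continuations. By (3.3), $e_i\to\bar e$ and $x_i\to z$ uniformly. Since $\sum\varepsilon_i<\infty$, for almost every $t\in(\alpha,\beta)$ we have $\dot x_i(t)\to\dot z(t)$, and $u_i(t)=0$ for all large $i$.

Extend $p_i$ by constants. Along a subsequence, $\lambda_i\to\lambda$, $p_i\to p$ uniformly, and $\dot p_i\to\dot p$ weakly in $L^1$. Let $\Lambda_i$ be the image of $\mu_i$ under $t\mapsto(t,\gamma_i(t))$. These measures have mass at most $1$ and lie in a fixed compact set, so we may assume that they converge weak\* to a measure $\Lambda$.

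Every point of $\operatorname{supp}\Lambda$ is a limit of points $(t_i,\gamma_i(t_i))$ at which (3.5) holds. By Lemma 3.3, $\operatorname{supp}\Lambda$ lies in the graph of $\Gamma$. Let $\mu$ be the time marginal of $\Lambda$, and let $\gamma(t)$ be the barycenter of the conditional measure at $t$. Since $\Gamma(t)$ is compact and convex, (2.3) holds.

We have $\mu_i\to\mu$ and $\gamma_i\mu_i\to\gamma\mu$ weak\*, with $|\gamma_i|\le K$. It follows that $q_i(t)\to q(t)$ at every $t\in(\alpha,\beta)$ that is not an atom of $\mu$. By (3.4) it also follows that

$$(A_i,D_i,\lambda_i,\nu_i)\to\big(p(\alpha),\,q(\beta),\,\lambda,\,\mu([\alpha,\beta])\big).$$

This limit is nonzero by Lemma 3.2(iii). Hence $(\lambda,p,\mu)\neq0$.

Condition (2.2) is the pointwise limit of (3.6). By (3.7) and the upper semicontinuity of generalized gradients, the distance from $-\dot p_i(t)$ to the compact convex set in (2.1) tends to $0$ for almost every $t$. Mazur's lemma then gives (2.1).

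For $t$ near $\beta$,

$$|H(t,x_i(b_i),q_i(b_i))-H(t,z(\beta),q(\beta))|\le\omega(t)\big(|q_i(b_i)-q(\beta)|+|q(\beta)|\,|x_i(b_i)-z(\beta)|\big),$$

and there is a similar bound near $\alpha$. Thus, on a fixed neighborhood of $\bar e$, the function $L_i-L$ is Lipschitz for $d$ with a rank $\delta_i\to0$. By (3.11), $e_i$ locally minimizes $L+(10\varepsilon_i+\delta_i)d(\cdot,e_i)$ on $\Sigma$. This is the required stationarity. All the conditions are invariant under positive scaling of $(\lambda,p,\mu)$, so the multipliers can be normalized as stated.

To obtain the version with (2.5), take $E(t,x)=F(t,x)\times\{0\}$. Only (3.7) changes. Apart from trivial factors, the graph of $G(t,\cdot)$ is now

$$\{(x,v,|v-\dot x_i(t)|):(x,v)\in\operatorname{Gr}F(t,\cdot)\}.$$

If $(\eta,q',\sigma)$ is a proximal normal to this set, its base point maximizes $\langle\eta,x\rangle+\langle q',v\rangle+\sigma|v-\dot x_i(t)|$ on $\operatorname{Gr}F(t,\cdot)$, up to a quadratic term. The sum rule gives $(\eta,q')\in N_{\operatorname{Gr}F(t,\cdot)}+\{0\}\times|\sigma|B$, and this relation passes to limiting normals. Hence

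$$\dot p_i(t)\in\operatorname{co}\{\eta:(\eta,q')\in N_{\operatorname{Gr}F(t,\cdot)}(x_i(t),\dot x_i(t))\text{ for some }q'\in q_i(t)+\varepsilon_iB\}.$$

Here $|\eta|\le\omega(t)|q'|$, the limiting normal cone has closed graph, and $\dot x_i\to\dot z$ a.e. So the distance from $\dot p_i(t)$ to the set in (2.5) tends to $0$ a.e., and Mazur's lemma applies again. ∎

## 4. Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* Choose a small $\delta>0$ such that $h$ is $C^1$ near $(t,z(t))$, and $t\in J$, whenever $t$ is within $\delta$ of an endtime. Repeat Section 3 with $I_i=[\alpha+\delta,\beta-\delta]$ for all $i$.

The only step affected is Case 2 of Lemma 3.3, in which $t$ may now be an interior time within $\delta$ of an end. In that event $\gamma=\nabla_xh(t,z(t))$ and $\Gamma(t)\subset\{\gamma\}$. For large $i$ we have $t_i\in J_0$, so $k(t_i,x_i-z(t_i))\ge h(t_i,x_i)>0$. The argument of Case 1, applied at nearby points of differentiability of $k(t_i,\cdot)$, shows that $\Gamma(t)$ is nonempty. So again $\gamma\in\Gamma(t)$.

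We prove (2.7) at $\beta$; reversing time gives it at $\alpha$. Let $R(t)$ be the expression in brackets, and put $\nu=\mu(\{\beta\})$. If $\nu=0$, then $R=0$. Suppose that $\nu>0$. Then $h(\beta,z(\beta))=0$ and $q(\beta)=q(\beta-)+\nu h_x$.

For large $i$, let $t_i$ be the last point of $\operatorname{supp}\mu_i$. Then $t_i\to\beta$. By (3.5) and (3.9), $t_i<b_i$ and

$$h(t_i,x_i(t_i))=m_i>h(b_i,x_i(b_i)).$$

So $\frac d{dt}h(t,x_i(t))<0$ on a subset of $(t_i,b_i)$ of positive measure. On this subset $h_t+\langle h_x,\dot x_i(t)\rangle\le o(1)$ as $i\to\infty$. Since $\mu_i$ has no mass in $(t_i,b_i]$, the supremum of $|q_i(t)-q(\beta)|$ over that interval tends to $0$. By (3.6), almost everywhere on the same subset,

$$
\begin{aligned}
H(t,z(\beta),q(\beta))&\le\langle q(\beta-),\dot x_i(t)\rangle+\nu\langle h_x,\dot x_i(t)\rangle+o(1)\\
&\le H(t,z(\beta),q(\beta-))-\nu h_t+o(1).
\end{aligned}
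$$

Thus $\operatorname{ess\,liminf}_{t\to\beta}R(t)\le0$.

On the other hand, $h(t,z(t))\le0=h(\beta,z(\beta))$ just to the left of $\beta$. Every left neighborhood of $\beta$ therefore contains a set of positive measure on which $\frac d{dt}h(t,z(t))\ge0$. On these sets (2.2) gives, as $t\uparrow\beta$,

$$
\begin{aligned}
H(t,z(\beta),q(\beta))&\ge\langle q(\beta-),\dot z(t)\rangle+\nu\langle h_x,\dot z(t)\rangle-o(1)\\
&\ge H(t,z(\beta),q(\beta-))-\nu h_t-o(1).
\end{aligned}
$$

Thus $\operatorname{ess\,limsup}_{t\to\beta}R(t)\ge0$, and (2.7) follows.

Finally, suppose that $\lambda=0$, $\mu((\alpha,\beta))=0$ and $q=0$ on $(\alpha,\beta)$. Then $p(\alpha)=-\mu(\{\alpha\})h_x$ and $q(\beta)=\mu(\{\beta\})h_x$, and (2.7) becomes

$$0\in\mu(\{\alpha\})\operatorname*{co\,ess}_{t\to\alpha}\,[h_t-H(t,z(\alpha),-h_x)],\qquad 0\in\mu(\{\beta\})\operatorname*{co\,ess}_{t\to\beta}\,[h_t+H(t,z(\beta),h_x)].$$

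There is no atom at an inactive end, and (2.8) excludes one at an active end. So $\mu=0$ and $p=0$, contrary to the normalization. ∎

*Proof of Theorem 2.3.* Since $\omega$ is bounded, we may use the Euclidean distance in Definition 2.3. Suppress the state argument of $H$ and put

$$M_p(e)=\langle p,\zeta-\xi\rangle-\int_a^bH(t,p)\,dt .$$

Up to a constant, $L=\lambda g+M_p$.

(a) implies (b). Take $e_j=(a_j,\xi_j,b_j,\zeta_j)$ and $\varepsilon_j$ from Definition 2.3. Choose a measurable $v(t)\in F(t)$ that maximizes $\langle p,\cdot\rangle$ and equals $\dot z$ a.e. on $[\alpha,\beta]$. Put $z_j(t)=\xi_j+\int_{a_j}^tv$ on $[a_j,b_j]$. Then $z_j\to z$ uniformly, and $z_j(b_j)-\zeta_j\to0$.

If $p=0$, then $\lambda>0$, and it suffices to take

$$\psi_0^j(e)=\varepsilon_j|e-e_j|/\lambda,\qquad\psi_1^j(e)=z_j(b_j)-\zeta_j .$$

If $p\ne0$, take

$$\psi_0^j=0,\qquad\psi_1^j(e)=z_j(b_j)-\zeta_j+2\varepsilon_j|e-e_j|\,p/|p|^2 .$$

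Every feasible pair $(e,x)$ for $(\mathrm P_{\psi^j})$ satisfies $M_p(e)+\langle p,\psi_1^j(e)\rangle\le0$, with equality for $(e_j,z_j)$. Hence $M_p(e)-M_p(e_j)\le-2\varepsilon_j|e-e_j|$. For $e$ near $e_j$, the minimizing property of $e_j$ then gives

$$\lambda\big(g(e)-g(e_j)\big)\ge\varepsilon_j|e-e_j| .$$

So either $e=e_j$ or $g(e)>g(e_j)$, and $(e_j,z_j)$ is a local minimizer. In both cases $\|\psi^j\|\to0$.

(b) implies (a). For large $j$, the map $T_j(e)=e+(0,0,0,\psi_1^j(e))$ is a bi-Lipschitz homeomorphism that leaves $a$, $\xi$ and $b$ unchanged. Thus $(\mathrm P_{\psi^j})$ is a problem of type (P), with endpoint set $T_j(S)$ and cost $(g+\psi_0^j)\circ T_j^{-1}$.

Apply Theorem 2.1 with a selection independent of $x$, and compose the resulting function (2.4) with $T_j$. We obtain $\lambda_j\ge0$ and a constant $p_j$, with $\lambda_j+|p_j|=1$, such that

$$\lambda_jg+M_{p_j}+\lambda_j\psi_0^j+\langle p_j,\psi_1^j\rangle$$

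is stationary at $e_j$ on $S$. Along a subsequence, $(\lambda_j,p_j)\to(\lambda,p)\ne0$. The displayed function differs from $\lambda g+M_p$ by a function whose Lipschitz rank near $\bar e$ tends to $0$. A diagonal choice of points in Definition 2.3 shows that $\lambda g+M_p$ is stationary at $\bar e$ on $S$.

Lastly, the maximum condition for $z_j$ gives

$$\langle p_j,z_j(b_j)-z_j(a_j)\rangle=\int_{a_j}^{b_j}H(t,p_j)\,dt .$$

In the limit, $\int_\alpha^\beta\big(H(t,p)-\langle p,\dot z(t)\rangle\big)\,dt=0$. The integrand is nonnegative, so (2.2) holds. ∎
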